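# Singular Dual Solutions for Continuous-time Dynamic Shortest Paths with Lipschitz Costs: The Threshold Is Rational Rank Three

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the dual of the continuous-time dynamic shortest path problem with Lipschitz costs, transit times of either sign, a finite optimal value, and bounded time windows from which unusable times have been deleted. Let $r$ be the rank of the transit times over $\mathbb Q$. We prove that an optimal dual solution can be chosen Lipschitz if $r\le1$, absolutely continuous if $r=2$, and continuous for every $r$. Both thresholds are sharp. Any two incommensurable numbers and their negatives are the transit times of a network with $C^1$ costs in which a shortest path exists but no dual solution is Lipschitz. With any three rationally independent numbers, every dual solution can be forced to have a singular continuous part. For specially chosen transit times, the two phenomena occur with analytic and with constant costs, respectively. Hence Philpott's dual can have an infinite duality gap. We also show that its gap is never finite and positive, and that it vanishes for nonnegative costs.

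**Keywords** Shortest Path Problem · Negative Transit Times · Duality Theory · Singular Measures · Interval Exchange Transformations

**Mathematics Subject Classification** 90C35 · 90C46 · 49N15 · 26A30 · 37E05

## 1 Introduction

In a static network, the optimality of a path and the absence of negative cycles are certified by node potentials. In a dynamic network, arcs have transit times and costs vary over time, so the potential of a node becomes a function of time. One must then decide which functions to admit. The natural candidates are

- Lipschitz functions, whose derivatives are bounded dual variables,
- absolutely continuous functions, whose derivatives are integrable dual variables,
- arbitrary monotone functions, whose derivatives are measures.

We determine which of these classes is needed when transit times may be negative, as they are in residual networks of flows over time.

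**Related Literature** Philpott [11] writes the problem as a linear program over measures and pairs it with a dual whose solutions are the Lipschitz potentials. For strictly positive transit times he proves that there is no duality gap, and that the dual optimum is attained when the costs are Lipschitz.

Koch and Nasrabadi [8] admit negative transit times and enlarge the dual to monotone potentials. They assume bounded time windows, no negative dynamic cycle, piecewise analytic lower semi-continuous costs, and rational transit times and time horizon. Under these assumptions they obtain a shortest path and a piecewise analytic optimal potential. Their counterexamples show that the primal problem can otherwise be unbounded or fail to attain its value. They do not decide whether the larger dual is ever needed. The duality theorems for minimum cost flows over time in [9,12] also assume rational transit times.

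The step from rank two to rank three is familiar in one-dimensional dynamics. Minimal interval exchanges of rank two are uniquely ergodic [1], and interval translation maps of rank two are of finite type, whereas rank three allows Cantor attractors [2]. Keane [7] constructs minimal exchanges of four intervals with a singular invariant measure. Katznelson [6] constructs nowhere dense closed subsets of the circle in which one can move forever by steps $\alpha$ and $\beta$; see also [5]. Our main example uses a set of this kind. In addition, our set carries a singular measure that the steps preserve, and differentiable costs force this measure into every dual solution.

**Our Contribution** Let $r$ be the dimension of the $\mathbb Q$-vector space spanned by the transit times. Section 2 states our assumptions: bounded windows without unusable times, Lipschitz costs, and a finite optimal value. Under them we obtain the following picture.

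| Rank | Some optimal potential is always | There are networks in which every potential |
|---|---|---|
| $r\le1$ | Lipschitz | |
| $r=2$ | absolutely continuous | has its derivative in no $L^p$ with $p>1$ |
| $r\ge3$ | continuous | has a singular continuous part |

Section 3 proves the middle column (Theorem 1). This is a statement about the dual, since a shortest path need not exist [8, Example 4]. We also prove that Philpott's dual has no gap as soon as it is feasible (Theorem 2). In particular, it has no gap for nonnegative costs, whatever the transit times are.

Section 4 proves the last column. The examples with $C^1$ costs work for every rationally independent pair or triple of transit times, for instance $1,\sqrt2,\sqrt3$ (Theorems 3 and 4). For special transit times we obtain analytic costs in rank two and constant costs in rank three (Theorems 3 and 5). The last example satisfies all assumptions of [8] except rationality, yet its potential is unique up to a constant and purely singular.

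Appendix A lists the standard facts that we use, and Appendix B proves two technical lemmas.

## 2 Problem description and formulation

Let $G=(V,E)$ be a finite directed graph. Each arc $e=(v,w)$ has a transit time $\tau_e\in\mathbb R$. Entering $e$ at time $\theta$ costs $c_e(\theta)$ and leads to $w$ at time $\theta+\tau_e$.

**Assumption 1** *Node $v$ may be visited only during a compact interval $I_v$. Arc $e=(v,w)$ may be entered only during a compact interval $I_e\subseteq I_v\cap(I_w-\tau_e)$.*

**Assumption 2** *Each $c_e$ is Lipschitz on $I_e$.*

A *state* is a pair $(v,\theta)$ with $\theta\in I_v$, and $X$ is the set of states. A *dynamic walk* is a finite sequence of moves between states. A move either traverses an arc or waits at a node until a later time. Waiting is free. Given a source $s$, a sink $t$ and a time horizon $\Theta$, let $\mathrm{OPT}$ be the infimum of the costs of the dynamic walks from $(s,0)$ to $(t,\Theta)$.

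**Assumption 3** *Every state lies on a dynamic walk from $(s,0)$ to $(t,\Theta)$, and $\mathrm{OPT}$ is finite.*

The first part is the normalization used in [8]. The second part then excludes negative dynamic cycles.

A *potential* is a family $\pi$ of nondecreasing functions $\pi_v:I_v\to\mathbb R$ whose *slack* satisfies

$$g_e(\theta):=c_e(\theta)-\pi_v(\theta)+\pi_w(\theta+\tau_e)\ge0\qquad\forall e=(v,w)\in E,\ \theta\in I_e. \tag{1}$$

Its *value* is $\pi_s(0)-\pi_t(\Theta)$. Summing (1) along a walk shows that the value is at most $\mathrm{OPT}$. We call $\pi$ *optimal* if equality holds.

The right-continuous potentials are the feasible solutions of the dual $(\mathrm{LPM}^*)$ of [8]. The Lipschitz potentials are those of Philpott's dual, called $(\mathrm{LPM}^{*\prime})$ in [8]. Every walk gives a solution of the same cost to the primal program (LPM). By weak duality, a continuous optimal potential therefore shows that (LPM) and $(\mathrm{LPM}^*)$ both have value $\mathrm{OPT}$.

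Our conventions do not change the model. Loops, parallel arcs and arc windows are removed by inserting a node $u$ with window $I_e$ into $e=(v,w)$, where $(v,u)$ has cost and transit time zero. Potentials of the new network restrict to potentials of the old one, and old ones extend by $\pi_u:=\pi_v$. Bounded measurable waiting costs with primitives $C_v$ are removed by replacing $c_e(\theta)$ with

$$c_e(\theta)+C_v(\theta)-C_w(\theta+\tau_e). \tag{2}$$

This shifts the costs of all walks from $(s,0)$ to $(t,\Theta)$ by the same constant and preserves Assumption 2.

Let $\Gamma$ be the group generated by the transit times, so that $\Gamma\cong\mathbb Z^r$. Let $F$ be the finite set consisting of $0$, $\Theta$ and the endpoints of all intervals $I_v$, $I_e$ and $I_e+\tau_e$. We regard a potential as a function on $X$. Its Stieltjes measure is $d\pi$, and $S(\pi)$ is the total mass of the singular part $d\pi^s$. We use the complete norm

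$$\|\pi\|:=\sum_{v\in V}\big(|\pi_v(\min I_v)|+\operatorname{Var}\pi_v\big),$$

for which $S$ and the value are continuous. Lebesgue measure is written $|B|$, and "null" refers to Lebesgue measure.

## 3 Regular dual solutions

Assumptions 1–3 hold throughout this section. We start from the shortest path labels and remove first their jumps and then, where possible, their singular part.

### 3.1 Removing jumps

**Lemma 1** *There is an optimal potential.*

*Proof* Let $d_v(\theta)$ be the infimum of the costs of walks from $(s,0)$ to $(v,\theta)$. By Assumption 3 it is finite and $d_s(0)=0$. Appending one move to a walk shows that $-d$ is a potential. Its value is $d_t(\Theta)=\mathrm{OPT}$. □

The next lemma is related to duality with continuous potentials in mass transfer [10]. We give a direct proof.

**Lemma 2** *For every potential there is a continuous potential of the same value.*

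*Proof* Let $J>0$ be the sum of all left and right jumps of $\pi$. It suffices to find a potential $\pi'$ of the same value with jump sum at most $7J/8$ and $\sup|\pi'-\pi|\le J$. Iteration then converges uniformly to a potential without jumps.

Reversing time, the arcs and the sign of $\pi$ exchanges left and right jumps. So we may assume that the left jumps $j(v,\xi):=\pi_v(\xi)-\pi_v(\xi-)$ sum to at least $J/2$. Here $j:=0$ at the left end of a window. Choose $\eta>0$ so small that the finitely supported function $h:=\frac12\max\{j-\eta,0\}$ has sum at least $J/8$.

Let $\lambda(u):=1+u/\delta$ for $-\delta<u<0$, and $\lambda(u):=0$ otherwise. Put

$$\pi'_v(\theta):=\pi_v(\theta)+\sum_\xi h(v,\xi)\,\lambda(\theta-\xi).$$

For small $\delta>0$, the modified intervals are disjoint, lie in the windows, and avoid $(s,0)$ and $(t,\Theta)$. Then $\pi'$ is nondecreasing and has the same value. Its left jumps are $j-h$, and its right jumps are unchanged.

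The slack of $e=(v,w)$ can decrease only at times $\theta\in I_e\cap(\xi-\delta,\xi)$ with $h(v,\xi)>0$. Since $I_e$ is closed, this implies $\xi\in I_e$ for small $\delta$. Put $x:=(v,\xi)$ and $y:=(w,\xi+\tau_e)$. The decrease is at most $(h(x)-h(y))\lambda(\theta-\xi)$. If $h(x)>h(y)$, then

$$g_e(\xi-)=g_e(\xi)+j(x)-j(y)\ge2\big(h(x)-h(y)\big).$$

Only finitely many pairs $(e,\xi)$ are involved, so $\pi'$ satisfies (1) for small $\delta$. □

### 3.2 Removing singular parts

A finite system without transit times can always be smoothed. The proof is given in Appendix B.

**Lemma 3** *Consider finitely many constraints $p_i(u)-p_j(u)\le c_a(u)$, $u\in[0,\ell]$, indexed by the arcs $a=(i,j)$ of a directed multigraph, with each $c_a$ Lipschitz. For every nondecreasing solution $p$ there is a nondecreasing Lipschitz solution that agrees with $p$ at $0$ and at $\ell$.*

Let $\pi$ be a continuous potential. Its *tight graph* is the undirected graph on $X$ that joins $(v,\theta)$ to $(w,\theta+\tau_e)$ whenever $e=(v,w)$, $\theta\in I_e$ and $g_e(\theta)=0$. The states from which a fixed sequence of arcs, each taken forwards or backwards, can be followed in this graph form a closed set. Hence the union of the finite components is a Borel set. We call $\pi$ *reducible* if $d\pi^s$ is concentrated on this union.

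**Lemma 4** *If $\pi$ is reducible, there is a continuous potential $\pi'$ of the same value with $S(\pi')\le S(\pi)/2$ and $\|\pi'-\pi\|\le4S(\pi)$.*

*Proof* Assume $S:=S(\pi)>0$. The measure $d\pi$ has no atoms. So there is a compact null set $K\subseteq X$ with $d\pi(K)\ge S/2$ whose states lie in finite components and have times outside the countable set $F+\Gamma$. The times occurring in these components lie in countably many translates of a null set. Hence they lie in an open set $O\subseteq\mathbb R$ with $\sum_v d\pi_v(O)\le2S$.

Let $x\in K$ have the component $\{(v_i,\theta_i)\}_{i\le n}$. Consider the segments

$$U_i:=\{v_i\}\times[\theta_i-\delta,\theta_i+\delta].$$

For small $\delta$ they are disjoint, and their times lie in $O\setminus F$. An arc that can be entered or left at some state of $U_i$ can then be entered or left throughout $U_i$.

If such an arc is tight at the center of $U_i$, it links $U_i$ by a translation to some $U_j$. We call the corresponding constraint *inner*. Otherwise we call it *outer*, and we shrink $\delta$ so that its slack is positive throughout $U_i$. The union of the $U_i$ is the *tube* of $x$.

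Finitely many tubes, say $m$, cover $K$. Let $\sigma>0$ be a lower bound on the slack of all their outer constraints. We treat the tubes one after another. Cut $[-\delta,\delta]$ into intervals on which the current potential increases by at most $\sigma/(2m)$ along each $U_i$. On each of these intervals apply Lemma 3 to the inner constraints.

This makes the function Lipschitz on the tube, keeps it continuous and nondecreasing, and changes it by at most $\sigma/(2m)$. The inner constraints hold by construction. The outer constraints hold because the accumulated change never exceeds $\sigma/2$. All other constraints and the value are unaffected.

Let $\pi'$ be the result and $W$ the union of the tubes. Then $\pi'$ is Lipschitz on $W\supseteq K$ and equals $\pi$ outside the interior of $W$. Therefore $S(\pi')\le S/2$ and $\|\pi'-\pi\|\le2\,d\pi(W)\le4S$. □

**Lemma 5** *If $r=2$, every continuous potential is reducible.*

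*Proof* Rescale time so that $\Gamma=\mathbb Z+\alpha\mathbb Z$ with $\alpha$ irrational. Write $\tau_e=k_e+n_e\alpha$ and $N:=\max_e|n_e|$. Fact (A1), applied to $g_e$, gives

$$d\pi_v(B)=d\pi_w(B+\tau_e)\qquad\text{for every null Borel set }B\subseteq\{g_e=0\}. \tag{3}$$

Let $K\subseteq I_v$ be a compact null set such that $(v,\theta)$ lies in an infinite component for all $\theta\in K$. By inner regularity it suffices to prove $d\pi_v(K)=0$.

For $\gamma\in\Gamma$ let $K_{w,\gamma}$ be the set of $\theta\in K$ for which $(v,\theta)$ and $(w,\theta+\gamma)$ lie in the same component. Split this set into countably many Borel pieces, each using one fixed sequence of arcs. Then (3) yields

$$d\pi_v(K_{w,\gamma})\le d\pi_w(K+\gamma).$$

The states in the component of $(v,\theta)$ have times $\theta+k+n\alpha$. Since the windows are bounded, each $n$ occurs only finitely often. So $|n|$ is unbounded on an infinite component. It changes by at most $N$ along an edge, and therefore takes a value in every block $[jN,(j+1)N)$, $j\ge0$. Summing over the first $M$ blocks gives

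$$M\,d\pi_v(K)\le\sum_{w\in V}\int\sum_{|n|<MN}f(y-n\alpha)\,d\pi_w(y),\qquad f:=\sum_{k\in\mathbb Z}\mathbf 1_{K+k}.$$

The function $f$ is bounded and periodic, and it vanishes outside a closed null set. So it is Riemann integrable with mean zero. By (A3) and bounded convergence, the right-hand side is $o(M)$. Hence $d\pi_v(K)=0$. □

**Theorem 1** *Under Assumptions 1–3 there is a continuous optimal potential. It can be chosen absolutely continuous if $r=2$, and Lipschitz if $r\le1$.*

*Proof* The first claim follows from Lemmas 1 and 2.

If $r=2$, Lemma 5 allows us to apply Lemma 4 indefinitely. The iterates converge in norm to a continuous optimal potential with $S=0$.

If $r\le1$, then $\Gamma\subseteq\tau\mathbb Z$ for some $\tau>0$. The points of $F+\tau\mathbb Z$ cut the windows into finitely many cells. An arc that can be entered at an interior point of a cell can be entered on the whole closed cell, and it translates this cell to one congruent to it modulo $\tau$. Apply Lemma 3 to each congruence class of cells. The potential is unchanged at the cut points, so the constraints there and the value are preserved. □

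### 3.3 The size of a duality gap

**Theorem 2** *Let Assumptions 1–3 hold, with $r$ arbitrary.*

*(i) If an absolutely continuous potential exists, the supremum of the values of such potentials is $\mathrm{OPT}$.*

*(ii) If a Lipschitz potential exists, the supremum of the values of such potentials is $\mathrm{OPT}$.*

*In particular, Philpott's dual has no gap if all arc costs and waiting costs are nonnegative.*

*Proof* (i) Let $p$ be an absolutely continuous potential, $\pi$ a continuous one, and $0<\lambda<1$. We claim that $\pi^\lambda:=(1-\lambda)\pi+\lambda p$ is reducible.

An edge that is tight for $\pi^\lambda$ is tight for both $\pi$ and $p$. So $f:=\pi-p$ is constant on each component. By (A1), the infinite level sets of $f$ together have $|df|$-measure zero. The singular part of $d\pi^\lambda$ is at most $|df|$, which proves the claim.

Start with a continuous optimal potential and fix $\varepsilon>0$. In round $k$, pass to $\pi^\lambda$ with $\|\pi^\lambda-\pi\|\le\varepsilon2^{-k}$, and then apply Lemma 4. Each round at least halves $S$. The iterates converge in norm to an absolutely continuous potential of value at least $\mathrm{OPT}-2\varepsilon$.

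(ii) Let $p$ be a Lipschitz potential. By (i) it suffices to approximate an absolutely continuous potential $\pi$ uniformly by Lipschitz potentials.

Put $f:=\pi-p$. In terms of $f$, every arc constraint and every monotonicity constraint has the form $f(x)-f(y)\le b$. Here $b\ge0$, because $p$ is feasible. So $p+\psi\circ f$ is a potential for every nondecreasing 1-Lipschitz function $\psi$.

Let $B_L$ be the set of states at which $f'$ does not exist or $|f'|>L$. Then $|df|(B_L)\to0$ as $L\to\infty$. By (A1) there are open sets $O_L\supseteq f(B_L)$ with $|O_L|\to0$. Take

$$\psi(y):=\int_0^y\mathbf 1_{\mathbb R\setminus O_L}.$$

The absolutely continuous function $\psi\circ f$ is constant near each point of $B_L$. Almost everywhere else its derivative is bounded by $L$. Thus it is Lipschitz, and $|\psi\circ f-f|\le|O_L|$.

Finally, if all costs are nonnegative, then $(C_v)_{v\in V}$ is a Lipschitz potential for the costs (2). □

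## 4 Lower bounds

All networks in this section have a single node $s=t$ with window $[0,\Theta]$, so a potential is a single function. Arc windows are as large as possible unless stated otherwise. Each network has a potential, so Assumption 3 holds and there is no negative dynamic cycle. By rescaling time, any rationally independent pair or triple of positive numbers can be normalized as in Theorems 3 and 4.

We write $\langle y\rangle$ for the distance from $y$ to the nearest integer. We twice use the following observation.

(∗) If an interval is partitioned into dense sets, and a function of bounded variation is constant on each of them, then it is constant.

Indeed, two different values would alternate arbitrarily often.

### 4.1 Rank two

The first example adapts the classical use of lacunary series for cohomological equations over a rotation, as in [4].

**Theorem 3** *Let $\alpha\in(0,1)$ be irrational. Let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing with $\Phi(u)/u\to\infty$. There are $C^1$ costs on four loops with transit times $\pm1,\pm\alpha$ such that, for $\Theta=2$, a shortest path exists, the potential is unique up to a constant, and*

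$$\int_0^2\Phi(\pi')=\infty.$$

*If $\langle q\alpha\rangle\le e^{-q^2}$ for infinitely many $q\in\mathbb N$, the costs can be chosen entire.*

*Proof* Choose 1-periodic trigonometric polynomials $u_k\ge0$ with

$$\int_0^1u_k\le2^{-k}\qquad\text{and}\qquad\int_0^1\Phi(u_k)\ge k.$$

Since $\Phi(u)/u\to\infty$, these are obtained by approximating a tall narrow bump uniformly from above. Choose $q_k\in\mathbb N$ with $\langle q_k\alpha\rangle\max|u_k'|\le2^{-k}$. Put

$$P(\theta):=\int_0^\theta\sum_{k\ge1}u_k(q_k\vartheta)\,d\vartheta,\qquad c_\tau(\theta):=P(\theta)-P(\theta+\tau).$$

The costs $c_{\pm1}$ are constant. The derivative of $c_{\pm\alpha}$ is the uniformly convergent series

$$\sum_k\big(u_k(q_k\theta)-u_k(q_k\theta\pm q_k\alpha)\big).$$

On the strip $|\operatorname{Im}\theta|\le k$, its $k$-th term is at most $b_ke^{b_kq_k}\langle q_k\alpha\rangle$ in absolute value, where $b_k$ does not depend on $q_k$. Under the additional hypothesis we can make this at most $2^{-k}$, and the costs are then entire.

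The function $P$ is a potential, and $\int_0^1\Phi(P')\ge k$ for every $k$. Using the loop of transit time 1 twice costs $P(0)-P(2)$, so this is a shortest path.

For any potential $\pi$, the constraints of opposite loops force equality in (1). Hence $\pi-P$ is 1-periodic and invariant under rotation by $\alpha$. By (∗) it is constant. □

For $\Phi(u)=u\log(1+u)$, the derivative lies in no $L^p$ with $p>1$. In particular, Philpott's dual is infeasible.

### 4.2 Rank three

Fix $\alpha,\beta\in(0,1)$ with $1,\alpha,\beta$ rationally independent, and put $\omega:=(\alpha,\beta)$. We cannot make all loops tight at all times, because a nonzero singular measure is not invariant under an irrational rotation. Instead we prescribe tightness on a closed set. Seen along the orbit $\{n\cdot\omega:n\in\mathbb Z^2\}$, this set looks like a plane with holes of many sizes. The measure will be a generalized Riesz product.

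For vectors, $|\cdot|$ is the maximum norm, and for matrices it is the induced norm. For $q\in\mathbb Z^2$ let $A(q)$ be the $2\times2$ matrix with entries in $(-\frac12,\frac12)$ whose columns are congruent to $\alpha q$ and $\beta q$ modulo $\mathbb Z^2$. Then

$$(n\cdot\omega)\,q\equiv A(q)\,n\pmod{\mathbb Z^2}\qquad\forall n\in\mathbb Z^2. \tag{4}$$

The following lemma is proved in Appendix B.

**Lemma 6** *There is a sequence of vectors $q\in\mathbb N^2$ with $|q|\to\infty$ along which $A(q)$ is invertible, $|A(q)|=O(|q|^{-1/2})$, and*

$$\int_0^\theta g(\vartheta)\,\varphi(\vartheta q)\,d\vartheta\longrightarrow\int_0^\theta g\cdot\int_{[0,1]^2}\varphi$$

*locally uniformly in $\theta$, for all Riemann integrable functions $g$ on $\mathbb R/\mathbb Z$ and $\varphi$ on $\mathbb R^2/\mathbb Z^2$.*

Fix $\varepsilon\in(0,1)$ and put $\varepsilon_k:=\varepsilon2^{-k-2}$. For $y\in\mathbb R^2$ let

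$$\kappa(y):=\min\{\langle y_1\rangle,\langle y_2\rangle\}.$$

This function is 1-Lipschitz, and $\{\kappa\le\frac14\}$ has area $\frac34$ in the unit square. So for a sufficiently small $\delta_k\in(0,\frac1{16})$ there is a smooth $\mathbb Z^2$-periodic function $\varphi_k\ge0$ of mean 1 with

$$\varphi_k=\tfrac43(1-\varepsilon_k)\qquad\text{on }\{\kappa\le\tfrac14+4\delta_k\}.$$

Given vectors $q_1,q_2,\dots$, to be chosen below, put $A_k:=A(q_k)$ and

$$\rho_k(\theta):=\prod_{j\le k}\varphi_j(\theta q_j),\qquad P_k(\theta):=\int_0^\theta\rho_k,$$

$$Z_k^i:=\{\theta\in\mathbb R:\ \kappa(\theta q_j)\le\tfrac14+i\delta_j\ \text{ for all }j\le k\},\qquad Z^i:=\bigcap_kZ_k^i,$$

for $i=0,\dots,4$. In particular $P_0(\theta)=\theta$ and $Z_0^i=\mathbb R$. On $Z_k^4$ the density $\rho_k$ equals the constant $M_k:=\prod_{j\le k}\frac43(1-\varepsilon_j)$.

Let $\chi_k:\mathbb R\to[0,1]$ be smooth and 1-periodic, equal to 1 on $Z_{k-1}^2$, and supported in $Z_{k-1}^3$. It is fixed before $q_k$ is chosen. For $\tau\in\{\pm\alpha,\pm\beta\}$ define the 1-periodic functions

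$$H_k^\tau(\theta):=(P_k-P_{k-1})(\theta)-(P_k-P_{k-1})(\theta+\tau),$$

$$h_k^\tau:=\chi_kH_k^\tau+(1-\chi_k)\max|H_k^\tau|.$$

Then

$$h_k^\tau\ge H_k^\tau\ \text{ everywhere, with equality on }Z^2. \tag{5}$$

Finally, put $R_0:=1$. Once $q_k$ is chosen, pick an integer $R_k>R_{k-1}$ such that every real number is, modulo 1, within distance

$$\min\{1/k,\ \delta_1/|q_1|,\dots,\delta_k/|q_k|\} \tag{6}$$

of some $n\cdot\omega$ with $|n|\le R_k$.

**Lemma 7** *The vectors $q_k$ can be chosen so that each $A_k$ is invertible and*

*(a) $\max_{[0,1]}|P_k-P_{k-1}|\le\varepsilon_k$;*

*(b) $\frac34(1-\varepsilon_k)\le|Z_k^0\cap[0,1]|\,/\,|Z_{k-1}^0\cap[0,1]|\le\frac45$;*

*(c) $|A_k|\big(1+\sum_{j<k}|A_j^{-1}|\big)\le\delta_k$ and $|A_k|R_{k-1}\le\frac14$;*

*(d) each $h_k^\tau$ has $C^{1,\gamma_k}$-norm at most $2^{-k}$, where $\gamma_k:=\frac12-\frac1{k+2}$.*

*Proof* Fix $q_1,\dots,q_{k-1}$ and let $q=q_k$ run through the sequence of Lemma 6. Conditions (a)–(c) hold eventually, and $H_k^\tau\to0$ uniformly.

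Let $\theta\in\operatorname{supp}\chi_k$. By (4) and condition (c) for the earlier indices, both $\theta$ and $\theta+\tau$ lie in $Z_{k-1}^4$. So on $\operatorname{supp}\chi_k$ we have

$$(H_k^\tau)'=M_{k-1}D,\qquad D(\theta):=\varphi_k(\theta q)-\varphi_k(\theta q+a),$$

where $a$ is, up to sign, a column of $A(q)$. Now $\max|D|=O(|q|^{-1/2})$ and $\max|D'|=O(|q|^{1/2})$. Hence the $C^{0,\gamma_k}$-norm of $D$ is $O(|q|^{\gamma_k-1/2})$, which tends to zero. In

$$(h_k^\tau)'=\chi_k'\,\big(H_k^\tau-\max|H_k^\tau|\big)+M_{k-1}\chi_kD,$$

the first term therefore tends to zero in $C^1$ and the second in $C^{0,\gamma_k}$. So (d) holds eventually. □

By (a), the functions $P_k$ converge locally uniformly to a continuous nondecreasing function $P$. It satisfies $P(\theta+1)=P(\theta)+P(1)$ and $P(1)\le1+\varepsilon/4$.

**Lemma 8** *The set $Z^0$ is null, and $dP(Z^0\cap[0,1])\ge1-\varepsilon/2$.*

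*Proof* The first claim follows from (b). For $l\ge k$, condition (b) also gives

$$dP_l(Z_k^0\cap[0,1])\ge M_l\,|Z_l^0\cap[0,1]|\ge\prod_j(1-\varepsilon_j)^2\ge1-\varepsilon/2.$$

The measures $dP_l$ converge weakly to $dP$ on $[0,1]$, and $Z_k^0$ is closed. So the bound passes to $dP$. Now let $k\to\infty$. □

The next lemma shows that the holes do not disconnect the orbit.

**Lemma 9** *Let $\mathcal N:=\{n\in\mathbb Z^2:n\cdot\omega\in Z^1\}$.*

*(i) The closure of $\{n\cdot\omega:n\in\mathcal N\}+\mathbb Z$ contains $Z^0$.*

*(ii) Every $n\in\mathcal N$ is joined to $0$ by a nearest-neighbor lattice path all of whose points $m$ satisfy $m\cdot\omega\in Z^2$.*

*Proof* (i) Given $\theta\in Z^0$ and $k$, choose $n$ as in (6). For $j\le k$ we have $\kappa((n\cdot\omega)q_j)\le\frac14+\delta_j$. For $j>k$, (4) and (c) give $\kappa((n\cdot\omega)q_j)\le|A_jn|\le\frac14$. So $n\in\mathcal N$, and $\langle n\cdot\omega-\theta\rangle\le1/k$.

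(ii) Call the components of $\{y\in\mathbb R^2:\kappa(A_jy)>\frac14+\delta_j\}$ the *holes of level $j$*. They form a locally finite family of open parallelograms with disjoint closures and diameter at most $|A_j^{-1}|$. By (4), neither $0$ nor $n$ lies in a hole.

Choose $k$ with $R_k\ge|n|$. By (c), the segment from $0$ to $n$ meets no hole of level greater than $k$. Starting from this segment, do the following for $j=k,k-1,\dots,1$: replace every passage of the current polygonal curve through a hole of level $j$ by a detour along the boundary of that hole. After step $j$, the curve avoids the holes of level $j$, and each of its points is within $|A_j^{-1}|$ of the previous curve.

The corners of the closed unit lattice squares that meet the final curve contain a lattice path from $0$ to $n$. Let $m$ be a point of this path. For every $j\ge1$, it lies within distance $1+\sum_{i<j}|A_i^{-1}|$ of a point outside the holes of level $j$. By (c), $\kappa(A_jm)\le\frac14+2\delta_j$. With (4), this gives $m\cdot\omega\in Z^2$. □

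**Theorem 4** *Let $\alpha,\beta\in(0,1)$ with $1,\alpha,\beta$ rationally independent, and let $\varepsilon\in(0,1)$. There are costs on six loops with transit times $\pm1,\pm\alpha,\pm\beta$, of class $C^{1,\gamma}$ for every $\gamma<\frac12$, with the following properties for $\Theta=2$. A shortest path and an optimal potential exist. For every potential $\pi$, the singular continuous part of $d\pi$ has mass at least*

$$(1-\varepsilon)\big(\pi(2)-\pi(0)\big)>0.$$

*Proof* Put

$$c_{\pm1}:=\mp P(1),\qquad c_\tau:=-\tau+\sum_{k\ge1}h_k^\tau\quad(\tau=\pm\alpha,\pm\beta).$$

The regularity follows from (d). Summing (5) gives

$$c_\tau(\theta)\ge P(\theta)-P(\theta+\tau),\qquad\text{with equality for }\theta\in Z^2. \tag{7}$$

So $P$ is a potential. Its value $-2P(1)$ is the cost of using the loop of transit time 1 twice. Hence both the potential and this path are optimal.

Let $\pi$ be any potential and put $f:=\pi-P$. The loops $\pm1$ show that $f$ extends to a 1-periodic function. Let $\tau\in\{\alpha,\beta\}$ and $\theta,\theta+\tau\in Z^2$. By periodicity we may assume $\theta\in[0,1)$. The constraints of the loops $\pm\tau$ and (7) then give

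$$f(\theta)\le f(\theta+\tau)\le f(\theta).$$

By Lemma 9(ii), $f(n\cdot\omega)=f(0)$ for all $n\in\mathcal N$.

Let $B$ be the set of continuity points of $\pi$ in $Z^0\cap(0,2)$. It omits only countably many points of $Z^0\cap[0,2]$. Lemma 9(i) gives $\pi=P+f(0)$ on $B$. By (A2) and Lemma 8,

$$d\pi(B)=|\pi(B)|=|P(B)|=dP(B)\ge2(1-\varepsilon/2).$$

The set $B$ is null and contains no atom of $d\pi$. Since $\pi(2)-\pi(0)=2P(1)\le2(1+\varepsilon/4)$, the claim follows. □

### 4.3 Rank three with constant costs

We use the following result of Keane [7], in the form stated in [3, Section 2]. Let

$$Q(m,n):=\begin{pmatrix}0&0&1&1\\ m-1&m&0&0\\ n&n&n-1&n\\ 1&1&1&1\end{pmatrix}.$$

Suppose that the integers $m_k,n_k$ satisfy

$$n_1\ge10,\qquad 3(n_k+1)\le m_k\le\tfrac12(n_{k+1}+1). \tag{8}$$

Put $z_k:=Q(m_1,n_1)\cdots Q(m_k,n_k)\,(0,0,1,0)^T$. After normalization to coordinate sum 1, these vectors converge to a vector $\lambda$. The exchange of four subintervals of $[0,1)$ with lengths $\lambda$ and permutation $(4\,2\,1\,3)$ is minimal, and it preserves a probability measure singular with respect to Lebesgue measure.

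Four lengths can have rank four. We choose the parameters so that an integer relation survives in the limit.

**Lemma 10** *There are $m_k,n_k$ satisfying (8) for which $10\lambda_1+3\lambda_2=\lambda_3+2\lambda_4$.*

*Proof* Put $n_1:=10$, $y_1:=3$, and

$$m_k:=3(n_k+1),\qquad n_{k+1}:=(m_k-1)y_k-n_k-2,\qquad y_{k+1}:=n_{k+1}+y_k.$$

By induction, $y_k\ge3$, $m_k\ge33$, and $n_{k+1}+1\ge3(m_k-1)-m_k/3\ge2m_k$. So (8) holds. Direct multiplication gives

$$(n_k,\,y_k,\,-1,\,-2)\,Q(m_k,n_k)=(n_{k+1},\,y_{k+1},\,-1,\,-2).$$

Hence $(10,3,-1,-2)\,z_k=-1$ for all $k$. Since $z_k\ge(n_k-1)z_{k-1}$ componentwise, the coordinate sum of $z_k$ tends to infinity. Dividing by it proves the relation. □

**Theorem 5** *There is a network with bounded time windows, constant arc costs and transit times of rank three in which a shortest path exists and the potential is unique up to a constant. This potential is continuous, nonconstant and purely singular.*

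*Proof* Let $T$ be the interval exchange given by Lemma 10. It translates the intervals $J_1,\dots,J_4$ by numbers $\tau_1,\dots,\tau_4$. Let $\mu$ be its singular invariant probability measure. All orbits are infinite, so $\mu$ has no atoms and $P(\theta):=\mu([0,\theta])$ is continuous. By invariance, $P(\theta)-P(\theta+\tau_i)$ equals a constant $c_i$ on $\overline{J_i}$.

Take $\Theta=1$. For each $i$ introduce

- a loop with window $\overline{J_i}$, transit time $\tau_i$ and cost $c_i$,
- a loop with window $\overline{J_i}+\tau_i$, transit time $-\tau_i$ and cost $-c_i$.

Add two loops with transit times $\pm1$ and costs $\mp1$. Then $P$ is a potential, and the loop of transit time 1 is a shortest path.

For any potential $\pi$, the function $\pi-P$ is $T$-invariant and takes the same value at $0$ and $1$. By minimality and (∗), it is constant.

All transit times are integer combinations of $\lambda_1,\dots,\lambda_4$. So $r\le3$ by Lemma 10, and $r=3$ by Theorem 1. □

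**Remark** Each network in Theorems 3–5 is the residual network of a flow over time in a network with positive transit times. To see this, replace every loop of negative transit time by its reverse, with the opposite cost, and give all loops capacity 1 during their windows. Saturate the reversed loops, leave the others empty, and choose the supplies so that nothing is stored. The lower bounds therefore also apply to the reduced cost certificates for such flows, which motivated the study of negative transit times in [8].

## A Preliminaries from real analysis

**(A1)** Let $f$ be continuous and of bounded variation on a finite disjoint union of compact intervals. Banach's indicatrix theorem states that

$$|df|(B)=\int_{\mathbb R}\#\big(B\cap f^{-1}(y)\big)\,dy$$

for every Borel set $B$. We use three consequences. First, $|f(B)|\le|df|(B)$. Second, $df$ vanishes on every Borel subset of a level set, which is also shown in [8, Corollary 3]. Third, almost every level set is finite, so the union of the infinite level sets has $|df|$-measure zero.

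**(A2)** If $f$ is nondecreasing and $B$ is a Borel set of continuity points of $f$, then $df(B)=|f(B)|$.

**(A3)** By Weyl's criterion, probability measures on a torus converge weakly to Lebesgue measure if each nontrivial Fourier coefficient tends to zero. Their integrals of Riemann integrable Borel functions then converge as well. For irrational $\alpha$ and any $y$, this applies to the uniform measures on $\{y-n\alpha:|n|<M\}$ modulo 1.

## B Proofs of technical lemmas

*Proof of Lemma 3* Suppose that there are $n$ indices and that all $c_a$ are $L$-Lipschitz. Put $\Lambda:=nL$. Let $D_{ij}(u)$ be the shortest distance from $i$ to $j$ for the arc lengths $c_a(u)$. Since $p$ is a solution, there are no negative cycles. So $D_{ij}$ is either $\Lambda$-Lipschitz or identically $+\infty$, and $D_{ii}=0$.

For $z\in\mathbb R^n$ put

$$R_i^z(u):=\min_j\big(D_{ij}(u)+z_j\big).$$

Then $R^z$ is a $\Lambda$-Lipschitz solution. If $z$ satisfies the constraints at $u_0$, then $R^z(u_0)=z$.

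Choose $K\ge\Lambda$ so large that the nondecreasing solution

$$b(u):=R^{p(\ell)}(u)-K(\ell-u)$$

satisfies $b(0)\le p(0)$. The function $m:=\max\{p(0),b\}$ is $(K+\Lambda)$-Lipschitz and agrees with $p$ at both endpoints.

Consider all nondecreasing solutions that are at least $m$. One of them is $\max\{p,b\}$. Their pointwise infimum $\tilde p$ is again such a solution. It lies between $m$ and $\max\{p,b\}$, so it agrees with $p$ at both endpoints.

Fix $u_0$ and replace $\tilde p$ on $[u_0,\ell]$ by

$$R^{\tilde p(u_0)}(u)+(K+2\Lambda)(u-u_0).$$

This function starts at $\tilde p(u_0)$ and increases at rate at least $K+\Lambda$. So the result is a nondecreasing solution that is at least $m$. Minimality of $\tilde p$ gives

$$0\le\tilde p(u)-\tilde p(u_0)\le(K+3\Lambda)(u-u_0)\qquad\text{for }u\ge u_0.$$

Hence $\tilde p$ is Lipschitz. □

*Proof of Lemma 6* Put $\zeta(n):=\max\{\langle n\alpha\rangle,\langle n\beta\rangle\}$. Let $1=n_1<n_2<\cdots$ be the positive integers at which $\zeta$ reaches a new strict minimum. By Dirichlet's theorem, for every $N\in\mathbb N$ some $1\le n\le N^2$ satisfies $\zeta(n)\le1/N$. Hence the sequence is infinite, and

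$$\zeta(n_{j+1})<\zeta(n_j)=O\big(n_{j+1}^{-1/2}\big).$$

Take $q:=(n_j,n_{j+1})$. Then $|A(q)|=O(|q|^{-1/2})$.

Let $w_j\in\mathbb Z^3$ be the integer vector nearest to $n_j(1,\alpha,\beta)$. The vectors $w_j$ and $w_{j+1}$ are not proportional, since otherwise $\zeta(n_{j+1})>\zeta(n_j)$. By rational independence,

$$\det A(q)=(1,\alpha,\beta)\cdot(w_j\times w_{j+1})\ne0.$$

Next, fix a nonzero $(l,m)\in\mathbb Z\times\mathbb Z^2$, and suppose that $l+m\cdot q=0$ infinitely often. Along these $q$ we have $m^TA(q)\equiv-l\omega$ modulo $\mathbb Z^2$, and the left-hand side tends to zero. So $l=0$, and eventually $m^TA(q)=0$. This contradicts invertibility.

By (A3), the image of Lebesgue measure on $[0,1]$ under $\vartheta\mapsto(\vartheta,\vartheta q)$ therefore converges to Lebesgue measure on $\mathbb R^3/\mathbb Z^3$. This gives the asserted limit for each $\theta$. The integrals are uniformly Lipschitz in $\theta$, so the convergence is locally uniform. □
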